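\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}
\title{Explicit non-linear proper codes with positive rate and relative distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\slutt{\hfill $\Box$\bigskip}
\def\LL{\mathcal{L}}
\def\EE{\mathbb{E}}
\def\Pue{P_{\rm ue}}

\begin{document}
\maketitle

\begin{abstract}
Non-linear codes with equally likely codewords are considered for error detection on the $q$-ary symmetric channel. For every $R<1$, an infinite family of proper binary codes is constructed with rate at least $R$ and relative distance bounded away from zero. Further, let $0<R<1$ and $0<\varepsilon\le 1/2$, and let $q\ge(2/R)^{500/\varepsilon}$ be a power of $4$. Proper codes of size $q^k$ and distance at least $n-(1+\varepsilon)k$ are then constructed for all large lengths $n$ and all $k$ with $Rn\le k\le n$. All the codes are systematic, and they are constructed and encoded in deterministic polynomial time.
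\end{abstract}

\section{Introduction}
On the $q$-ary symmetric channel, each symbol from $GF(q)$ arrives unchanged with probability $1-p$ and as any given other symbol with probability $p/(q-1)$. Here $0\le p\le 1/Q$, where $Q=q/(q-1)$. For a code $C$ of length $n$ with $q^k$ equally likely codewords, the probability of undetected error is
\begin{equation}\label{pue}
\Pue(C,p)=q^{-k}\sum_{c\ne c'}\Bigl(\frac{p}{q-1}\Bigr)^{d(c,c')}(1-p)^{n-d(c,c')}.
\end{equation}
The code is \emph{good} if this never exceeds $\Pue(C,1/Q)=(q^k-1)/q^n$. It is \emph{proper} if $\Pue(C,p)$ is non-decreasing in $p$. Proper codes are good.

Gancheva and Kl{\o}ve \cite{gk} showed that a code of given size and minimum distance $d$ cannot be good if it is too long. Their threshold is weaker for non-linear codes than for linear ones. To see the difference, let $d\le n/Q$, put $p=d/n$, and keep only the pairs at distance $d$ in (\ref{pue}). With $H_q$ the entropy function, a good code satisfies
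\[H_q(d/n)\ge 1-k/n\ \mbox{ if it is linear},\qquad H_q(d/n)\ge 1-2k/n\ \mbox{ in general}.\]
Thus good linear codes meet the Gilbert--Varshamov bound. For binary codes of fixed rate, no deterministic polynomial time construction is known to do so (for subexponential time, see \cite{sub}).

In this paper we use the room left by the weaker condition to construct, in deterministic polynomial time, proper codes whose rate and relative distance both stay positive. Theorem \ref{t1} gives any prescribed rate, with distance close to the Singleton bound, over a large fixed alphabet. Theorem \ref{t2} gives binary codes of rate arbitrarily close to $1$. Since the codes are systematic, a received word is checked by encoding its message part again.

The classical proper codes, such as the Hamming, Kerdock, Preparata and MDS codes, are surveyed in \cite{ddn,book}; see also \cite{bbck}. Over a fixed alphabet their rates tend to $0$ or $1$. The closest earlier codes are the quadratic codes $\{(x_1,x_2,x_1x_2)\}$ of Karpovsky and Nagvajara \cite{kn} and their variants. These are proper and have constant rate, but the rate is at least $1/2$ and the minimum distance is $1$. We know of no earlier explicit family of good codes over a fixed alphabet with positive rate and positive relative distance.

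\section{Functions with moving poles}
Throughout, $q\ge 2^{1000}$ is a fixed power of $4$, so differences can be written as sums. For function fields we refer to \cite{ro,st}. We write $g$ for the genus, $h$ for the class number and $N_l$ for the number of points over $GF(q^l)$. All estimates are for sufficiently large $g$.

\begin{lemma}\label{curve}
For all large $n$ there is a function field over $GF(q)$ with
\[N_1\ge n+2,\qquad N_1\ge q+g\sqrt q/2,\qquad n/(3\sqrt q)\le g\le 3n/\sqrt q.\]
\end{lemma}
Proof. In the tower of Garcia and Stichtenoth \cite{gs}, every step is an elementary abelian $2$-extension, and $q-\sqrt q$ rational places of the bottom field split completely. A field of degree $\nu$ in the tower has genus at most $\nu\sqrt q$. Inserting intermediate fields, we get every power of $2$ as a degree, and the genus bound persists by the Hurwitz formula. Take the least $\nu$ with $(q-\sqrt q)\nu\ge n+2$. The lower bound on $g$ follows from the Weil bound.\slutt

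Fix distinct rational places $P_1,\dots,P_n,P_\infty,P'_\infty$. (We allow a smaller $n$ than in Lemma \ref{curve}.) A set of places is identified with the divisor that is its sum. The \emph{word} of a function is its vector of values at $P_1,\dots,P_n$.

The Riemann--Roch space $\LL(G)$ has dimension at most $\max(0,\deg G+1)$, and exactly $\deg G+1-g$ if $\deg G\ge 2g-1$. Suppose that $G$ avoids $P_1,\dots,P_n$. Then a non-zero $f\in\LL(G)$ vanishes at no more than $\deg G$ of these places. Also, evaluation of $\LL(G)$ on a set $T$ of them is onto if $\deg G-|T|\ge 2g-1$. Since $h\le(1+\sqrt q)^{2g}\le q^{2g}$, we have
\[\kappa:=(q-1)q^{g-1}/h\ge q^{-g}/2.\]

Let $\zeta(X)$ be the zeta function, and define
\[\sum_jA_{j,t}X^j=(1-X)^t\zeta(X),\qquad \sum_jB_{j,t}X^j=(1-qX)(1-X)^t\zeta(X).\]
Then $A_{j,t}$ counts the effective divisors of degree $j$ that avoid $t$ given rational places. Both coefficients are $0$ for $j<0$.

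\begin{lemma}\label{zeta}
Let $0\le t\le g\sqrt q/16$. Then $B_{0,t}=1$, $B_{j,t}\ge0$ for $j\le g/68$, and $|B_{j,t}|\le 5^gq^{j/2}$ for all $j$.
\end{lemma}
Proof. Write $B_j=B_{j,t}$. The series equals $\exp(\sum_l c_lX^l/l)$ with $c_l=N_l-q^l-t$, so $jB_j=\sum_{l=1}^jc_lB_{j-l}$. We have $c_1\ge 7g\sqrt q/16$, and $c_l\ge-3gq^{l/2}$ by the Weil bound. We claim that $B_j\ge17\sqrt q\,B_{j-1}$ for $1\le j\le g/68$. Indeed, by induction,
\[jB_j\ge g\sqrt q\,B_{j-1}\Bigl(\frac7{16}-3\sum_{l\ge2}17^{1-l}\Bigr)=\frac{g\sqrt q}{4}B_{j-1}.\]
On the circle $|X|=q^{-1/2}$ we have $|(1-X)(1-qX)\zeta(X)|\le4^g$ and $|1-X|^{t-1}\le 2e^{g/16}$. Cauchy's estimate gives the last bound.\slutt

Fix a constant $\gamma\ge30$. Let $\ell$ be the least integer with $q^\ell\ge g^\gamma$, and put
\[s=\lceil\gamma g/\ell\rceil,\qquad \sigma=s\ell,\qquad\mbox{so that}\quad\gamma g\le\sigma\le(\gamma+1)g.\]
Let $\Pi$ be the set of places of degree $\ell$. By the Weil bound, $q^\ell/(2\ell)\le|\Pi|\le q^\ell$.

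A \emph{seed} is a vector $\xi\in GF(q)^{3\sigma}$. Its first $2\sigma$ symbols, read as an integer modulo $\binom{|\Pi|}{s}$, select an $s$-subset $D(\xi)$ of $\Pi$ in lexicographic order. For uniform $\xi$, the probability of each subset is within a factor $1\pm q^{-\sigma}$ of uniform.

For $S\subseteq\{P_1,\dots,P_n\}$, two divisors avoiding $S$ are in the same \emph{class modulo $S$} if they differ by the divisor of a function equal to $1$ on $S$. In each degree there are $h$ classes if $S=\emptyset$, and $h(q-1)^{|S|-1}$ otherwise.

\begin{lemma}\label{class}
Let $\xi,\xi'$ be independent uniform seeds, $D=D(\xi)$, $D'=D(\xi')$, and $i=|D\cap D'|$.

a) $\Pr(i=0)\ge1/2$, $\ \Pr(i=j)\le q^{-j\ell/2}$, and $\EE\,q^{i\ell}\le q^{2g}$.

b) Given $i$, the class of $D\cup D'$ modulo $S$ is uniform among the classes of its degree, up to a factor $1\pm7q^{2g+|S|-\sigma/4}$ in each probability.
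\end{lemma}
Proof. a) We have $\Pr(i\ge j)\le2\binom sj(s/|\Pi|)^j$. This gives the first two claims, and also $\EE\,q^{i\ell}\le2(1+2\sigma)^s\le 2g^{3s/2}\le q^{2g}$.

b) At the cost of a factor $1\pm5q^{-\sigma}$, we may take $D\cup D'$ to be a uniform $v$-subset of $\Pi$, where $v=2s-i$. Let $\chi$ be a non-trivial character of the classes of degree zero, extended by $\chi(P_\infty)=1$. Weil's theorem for its $L$-function \cite[Ch.~9]{ro} gives
\[\Bigl|\sum_{P\notin S,\ \deg P\mid\ell}\deg P\cdot\chi(P)^{\ell/\deg P}\Bigr|\le(2g+|S|)q^{\ell/2}.\]
Here $|S|=O(g)$, and the places of degree less than $\ell$ contribute $O(gq^{\ell/2})$. Hence $|\sum_{P\in\Pi}\chi(P)|\le\theta|\Pi|$, where $\theta=q^{-\ell/3}$. Also $v\le\theta^2|\Pi|$. On the circle $|X|=\rho=v/(\theta|\Pi|)$, the inequality of the arithmetic and geometric means gives
\[\prod_{P\in\Pi}|1+\chi(P)X|\le(1+\rho^2+2\rho\theta)^{|\Pi|/2}\le e^{3v/2}.\]
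So the coefficient of $X^v$ in $\prod(1+\chi(P)X)$ is at most $\binom{|\Pi|}v(5\theta)^v$ in absolute value. Therefore $|\EE\,\chi(D\cup D')|\le(5\theta)^v\le q^{-\sigma/4}$. There are at most $q^{2g+|S|}$ characters, and Fourier inversion completes the proof.\slutt

Let $G$ be a multiple of $P_\infty$ with $2g-1\le\deg G<n-2\sigma$. For each $D$ we shall choose a complement $U_D$ of $\LL(G)$ in $\LL(G+D)$, together with a basis. Let $\psi_\xi\in U_{D(\xi)}$ have the last $\sigma$ symbols of $\xi$ as its coordinates. Put
\begin{equation}\label{Z}
Z=f+\psi_\xi+\psi_{\xi'},\qquad f\in\LL(G),\ \xi,\ \xi'\mbox{ independent and uniform}.
\end{equation}
Counting dimensions gives $\LL(G+D)+\LL(G+D')=\LL(G')$, where $G'=G+(D\cup D')$. So, given $D$ and $D'$, the function $Z$ is uniform in $\LL(G')$.

Our encoders compute the seed from the message. Let $a\ge3\sigma$ and identify $GF(q)^a$ with $GF(q^a)$. Let $\Phi(x)$ be the first $3\sigma$ symbols of $x^{-1}$, where $0^{-1}=0$.

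\begin{lemma}\label{hash}
If $c\ne0$ and $x$ is uniform, then $(\Phi(x),\Phi(x+c))$ is uniform up to a factor $1\pm\eta$ in each probability, where $\eta=3q^{6\sigma-a/2}$.
\end{lemma}
Proof. A non-trivial additive character of the pair has the form $(-1)^{{\rm Tr}(\alpha/x+\alpha'/(x+c))}$ with $(\alpha,\alpha')\ne(0,0)$. By Weil's bound for Kloosterman sums, its sum over $x$ is at most $2q^{a/2}+3$ in absolute value. Now use Fourier inversion.\slutt

Remark 1. These objects can be computed in deterministic polynomial time. The function field has degree $O(n)$ over the rational field and is given by $O(\log n)$ equations of bounded degree. Over a fixed field, factoring polynomials and finding irreducible ones \cite{sh} take deterministic polynomial time. The same holds for computing the places above a given place, the Riemann--Roch spaces and the values of functions \cite{he}. Since $q^\ell\le qg^\gamma$, the set $\Pi$ can be listed. The space $U_D$ is computed only for the $D$ needed by the message at hand. The rest of both encoders is linear algebra and field arithmetic.

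Remark 2. Non-linear codes made of functions with varying poles are due to Elkies \cite{el}; see also \cite{sx}. Averaging weight distributions over divisor classes by means of the zeta function goes back to Vl\u{a}du\c{t} \cite{vl} and Duursma \cite{du}. Guruswami and Smith \cite{gsm} let message bits serve as the randomness of an encoder. The quadratic maps below are of Maiorana--McFarland type \cite{ny}.

\section{Proper codes when $q$ is large}

\begin{theorem}\label{t1}
Let $0<R<1$ and $0<\varepsilon\le1/2$, and let $q\ge(2/R)^{500/\varepsilon}$ be a power of $4$. For all sufficiently large $n$ and all integers $k$ with $Rn\le k\le n$, there is a proper systematic code over $GF(q)$ of length $n$, size $q^k$ and minimum distance at least $n-(1+\varepsilon)k$. It can be constructed and encoded deterministically in time polynomial in $n$.
\end{theorem}
Proof. Read a message $x\in GF(q)^k$ as $2k$ symbols of $GF(\sqrt q)$. Regard its first half $x_1$ and its second half $x_2$ as elements of $GF(q^{k/2})$.

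Suppose first that $n<(1+\varepsilon)k$. We use the quadratic code $(x,\pi(x_1x_2))$, with $\pi$ an additive map onto $GF(q)^{n-k}$. Adding a fixed non-zero vector to a uniform $x$ changes $x_1x_2$ by a uniform amount. Hence $\Pue=q^{k-n}(1-(1-p)^k)$, which is increasing. The claim on the distance is void in this case.

From now on $n\ge(1+\varepsilon)k$. Take the field of Lemma \ref{curve} and $\gamma=30$. The assumption on $q$ gives
\begin{equation}\label{small}
g\ln q\le10^{-6}\varepsilon^2k,\qquad (e/R)^{2k}\le q^{\varepsilon k/100},\qquad q^{1/12}\ge20/\varepsilon.
\end{equation}
We use the notations
\[b=\lfloor\varepsilon k/2\rfloor,\quad a=\lfloor\varepsilon k/40\rfloor,\quad G=(k+b+g-1)P_\infty,\quad m=\deg G+2\sigma,\quad t_0=k+b-a-g.\]
Then
\begin{equation}\label{mm}
m\le(1+0.6\varepsilon)k\le(1-\varepsilon/4)n,\qquad m-t_0\le a+64g,\qquad \Lambda:=\sum_{j\le m}\binom nj\le\Bigl(\frac{en}m\Bigr)^m\le q^{\varepsilon k/100}.
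\end{equation}

\emph{The code.} Let $I=\{P_1,\dots,P_k\}$, $I_0=\{P_1,\dots,P_a\}$ and $W=\LL(G-I)$, so that $\dim W=b$. Let $\lambda:GF(q)^k\to\LL(G)$ be a linear map such that $\lambda(x)$ has the values $x$ on $I$. Let $\pi$ be an additive map of $GF(q^{k/2})$ onto $W$. Choose $U_D$ as a complement of $W$ in $\LL(G-I+D)$. Let $x_0$ be the first $a$ symbols of $x$; they are determined by $x_1$. The codeword of $x$ is the word of
\[f_x=\lambda(x)+\pi(x_1x_2)+\psi_{\Phi(x_0)}.\]
This code $C$ is systematic. A difference $f_x+f_{x'}$ lies in a Riemann--Roch space of degree at most $m$, so $d\ge n-m$.

\emph{The derivative.} Below, $T$ runs through the subsets of $\{P_1,\dots,P_n\}$ and $t=|T|$. For a random function $Y$, put
\[\beta_Y(T)=q^t\Pr(Y\ne0\mbox{ and }Y\mbox{ vanishes on }T).\]
Write $\beta_C$ for this quantity when $Y=f_x+f_{x'}$, with $x,x'$ independent and uniform. The channel keeps a symbol with probability $1-Qp$ and otherwise replaces it by a uniform symbol. Hence
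\[\Pue(C,p)=q^{k-n}\sum_T(1-Qp)^t(Qp)^{n-t}\beta_C(T).\]
Its derivative is $Qq^{k-n}(Qp)^{n-1}\,\partial\beta_C$, where
\[\partial\beta=\sum_Tz^t\sum_{P_j\notin T}\bigl(\beta(T)-\beta(T+P_j)\bigr),\qquad z=\frac{1-Qp}{Qp}.\]
We must show that $\partial\beta_C\ge0$ for all $z>0$.

\emph{Splitting $\beta_C$.} Let $y$ be uniform in $W$ and independent of $x,x'$. Put $\Delta=x+x'$ and
\[Y=\lambda(\Delta)+y+\psi_{\Phi(x_0)}+\psi_{\Phi(x_0')}.\]
Fix $\Delta\ne0$. If $\Delta_1\ne0$, then $x_1x_2+x_1'x_2'$ is uniform for each value of $x_1$, and $x_1$ determines both seeds. If $\Delta_1=0$, then the terms $\psi$ cancel and $x_1x_2+x_1'x_2'=x_1\Delta_2$ is uniform. In both cases $f_x+f_{x'}$ is distributed as $Y$. For $\Delta=0$ we have $f_x+f_{x'}=0$ and $Y=y$. Therefore
\[\beta_C=\beta_Y-\beta_0,\qquad \beta_0(T)=q^{t-k-b}(|W_T|-1),\]
where $W_T=\LL(G-(T\cup I))$.

Since $q|W_{T+P_j}|\ge|W_T|$, we have $\beta_0(T+P_j)-\beta_0(T)\ge-q^{t+1-k-b}$. This difference is $0$ if $|T\cup I|>\deg G$. It is at least $q^{t-k}$ if $T+P_j\subseteq I$. With $\omega=z+1/q$ we have $\sum_{T\subseteq I}(k-t)z^tq^{t-k}=(k/q)\omega^{k-1}$, and so
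\begin{equation}\label{b0}
-\partial\beta_0\ge\frac kq\,\omega^{k-1}-nq\sum_{|T\cup I|\le\deg G}z^tq^{t-k-b}.
\end{equation}

Next, put $c=x_0+x_0'$, $\xi=\Phi(x_0)$ and $\xi'=\Phi(x_0')$. Then
\begin{equation}\label{Y}
Y=f+\lambda(c,0)+\psi_\xi+\psi_{\xi'},
\end{equation}
where $f$ is uniform in $\LL(G-I_0)$ and independent of $(c,\xi,\xi')$. The function $Z$ of (\ref{Z}) has the same form, but with $c,\xi,\xi'$ independent and uniform. Since $\deg(G-I_0)-t_0=2g-1$, both $Y$ and $Z$ have the following property.
\begin{quote}
$(*)$ The values on $I_0$ form the uniform vector $c$. Given $(c,\xi,\xi')$, the values at any $t_0$ other positions are uniform.
\end{quote}

\emph{The case $z\le q^{-1/4}$.} Here $\omega\le q^{-1/5}$. The sum in (\ref{b0}) equals
\[\omega^kq^{-b}\sum_{j<b+g}\binom{n-k}j(qz)^j\le\Lambda q^g\omega^{k+b+g}.\]
By $(*)$, $\beta_Y(T)=1-q^t\Pr(Y=0)$ for $t\le t_0$, and $\beta_Y(T)\le q^{t-t_0}$ for $t\ge t_0$. Also $\beta_Y(T)=0$ for $t>m$. So only the terms of $\partial\beta_Y$ with $t_0\le t<m$ can be negative, and $\partial\beta_Y\ge-n\Lambda q^{m-t_0}\omega^{t_0}$. Altogether,
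\[\omega^{-k}\,\partial\beta_C\ge1-n\Lambda q^{g+1-b/5}-n\Lambda q^{a+64g-(b-a-g)/5}\ge1-2nq^{-\varepsilon k/20}>0\]
by (\ref{small}) and (\ref{mm}).

\emph{The case $z\ge q^{-1/4}$.} By (\ref{small}) and (\ref{mm}),
\begin{equation}\label{ratio}
\frac t{(n-t)z}\le q^{1/3}\quad\mbox{for }t\le m.
\end{equation}
Put $\Omega=\binom nmz^m$. We first show that
\begin{equation}\label{signal}
\partial\beta_Z\ge q^{-g}\Omega.
\end{equation}
Condition on $i$. Then $G'$ has degree $m'=m-i\ell$. With $j=m'-t$,
\[\beta_Z(T)=q^{g-1-j}\,\EE\bigl(|\LL(G'-T)|-1\bigr)\le q^g.\]
The class of a divisor $A$ contains $(|\LL(A)|-1)/(q-1)$ effective divisors. So a uniform class would give $\beta_Z(T)=\kappa q^{-j}A_{j,0}$. By Lemma \ref{class}b), the error in this formula is at most $q^{-4g}$. There is no error unless $0\le j\le 2g-2$.

Let $\Omega_j=n\binom{n-1}{m'-j}z^{m'-j}$. Then $\Omega_j\le q^{j/3}\Omega_0$ by (\ref{ratio}). Since $A_{j,0}-qA_{j-1,0}=B_{j,0}$, Lemma \ref{zeta} gives
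\[\partial\beta_Z\ge\kappa\sum_{j=0}^{m'}\Omega_jq^{-j}B_{j,0}-2q^{-4g}\sum_{j=0}^{2g-1}\Omega_j
\ge\kappa\Omega_0\Bigl(1-5^g\!\!\sum_{j>g/68}\!\!q^{-j/6}-8gq^{-7g/3}\Bigr)\ge\frac{\kappa\Omega_0}2.\]
Now average over $i$. The value $i=0$ has probability at least $1/2$ and gives $\Omega_0=(n-m)\Omega$. This proves (\ref{signal}).

It remains to compare $Y$ with $Z$. With $[\,\cdot\,]$ denoting an indicator, we claim that
\begin{equation}\label{YZ}
|\beta_Y(T)-\beta_Z(T)|\le\eta q^g\,[\,t_0<t\le m\,]+q^{t-k-b+g}\,[\,|T\cup I_0|\le m\,].
\end{equation}
The contributions of $c\ne0$ agree for $t\le t_0$ by $(*)$, and they vanish for $t>m$. By Lemma \ref{hash} they always differ by at most $\eta\beta_Z(T)\le\eta q^g$.

The event $c=0$ has probability $q^{-a}$, and its contributions vanish if $|T\cup I_0|>m$. If $|T\setminus I_0|>t_0$, each of them is at most $q^{t-a-t_0}=q^{t-k-b+g}$ by $(*)$. Otherwise, by $(*)$, they differ only through the exclusion of the zero function. That function has conditional probability at most $1/|\LL(G-I_0)|=q^{a-k-b}$. This proves (\ref{YZ}).

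Let $S_1$ and $S_2$ be the sums over $T$ of $z^t$ times the first and the second term on the right of (\ref{YZ}). By (\ref{ratio}),
\[S_1\le n\eta q^{g+(m-t_0)/3}\Omega\le3nq^{210g-a/6}\Omega.\]
Further,
\[S_2=q^{g-k-b}(1+qz)^a\sum_{j\le m-a}\binom{n-a}j(qz)^j.\]
The last term of this sum is the largest, and $\binom{n-a}{m-a}\le(m/n)^a\binom nm$. Hence
\[S_2\le nq^{64g}\Bigl((1+q^{-3/4})\frac mn\Bigr)^a\Omega\le nq^{64g}e^{-\varepsilon a/5}\Omega.\]
The sum in (\ref{b0}) is at most $S_2$. Also, for any $\beta$, we have $|\partial\beta|\le n(1+1/z)\sum_Tz^t|\beta(T)|$, and $1+1/z\le q$. Therefore
\[\partial\beta_C\ge q^{-g}\Omega-nq(S_1+2S_2),\]
which is positive by (\ref{small}).\slutt

\section{Proper codes when the alphabet is binary}

\begin{theorem}\label{t2}
For every $R<1$ there are a $\delta>0$ and an infinite family of proper systematic binary codes of rate at least $R$ and relative distance at least $\delta$. They can be constructed and encoded deterministically in time polynomial in the length, with an exponent depending on $R$.
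\end{theorem}
Proof. Choose $L\ge1$ with $2L/(2L+1)>R$. In this proof, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $L$. Fix an even $\tau$ that is sufficiently large in terms of $L$, and put $q=2^\tau$ and $\gamma=\tau^3$. Let $\nu$ run through the large multiples of $\tau^3$. Take the field of Lemma \ref{curve} for the length $(3L+1)\nu$, so that $g=\Theta(\nu/\sqrt q)$. We use the notations
\[K=\tau\nu,\quad k=2LK,\quad a=\tau^6g,\quad r=2g+2\sigma-1,\]
\[\nu_2=\frac{(2L-1)\nu-a}2,\quad \nu_3=\nu/\tau^3,\quad n=2L\nu+\nu_2+\nu_3+r\le(3L+1)\nu.\]

\emph{Two linear codes.} Put
\[G=(n-g-2\sigma)P_\infty,\qquad G_0=G-(a+3\sigma-r)P_\infty,\qquad G_1=G_0+3\sigma P'_\infty.\]
Let $V$ and $V_1$ be the codes formed by the words of $\LL(G)$ and $\LL(G_1)$. Their dimensions are $n-r$ and $n-a$, and $V_1$ has distance greater than $a-g$. Order the places so that the first $n-r$ form an information set of $V$.

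We have $\LL(G)+\LL(G_1)=\LL(G+3\sigma P'_\infty)$, and this space maps onto $GF(q)^n$. Both dual codes are orthogonal to the words of $\LL(G_0)$. Hence
\begin{equation}\label{dual}
V^\perp\cap V_1^\perp=0,\quad\mbox{and each non-zero word of }V^\perp+V_1^\perp\mbox{ has at most }2a\mbox{ zeros}.
\end{equation}

\emph{The code.} Write a message of $k$ bits as $x=(x_1,y_1,\dots,x_L,y_L)$, with parts in $GF(q)^\nu$. Let $H$ be an $a\times n$ parity check matrix of $V_1$, and let $x_0=H(x,0)$. By (\ref{dual}), $H$ is invertible on some $a$ of the positions of $y_L$. Let $y'$ be the other $\nu-a$ symbols of $y_L$. Put $\tilde y_L=(x_0,y')$, and $\tilde y_j=y_j$ for $j<L$. This is an invertible linear change of variables. Multiplying in $GF(2^K)$, define
\[\varphi(x)=x_1\tilde y_1+\dots+x_L\tilde y_L.\]

For $2\le j\le L$, pair each symbol of $x_j$ with the corresponding symbol of $y_{j-1}$. Pair the symbols of $y'$ among themselves. Let $\theta(x)$ be $x$ followed by the $\nu_2$ products, in $GF(q)$, of these disjoint pairs.

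Fix a binary $\tau\times\tau^4$ matrix $\Gamma$ in which every non-trivial combination of rows has weight at least $(\frac12-\frac1{10\tau})\tau^4$. It exists because a random matrix fails with probability at most $2^\tau e^{-\tau^2/50}<1$. Applied block by block, $\Gamma$ maps $K$ bits to $\nu_3$ symbols of $GF(q)$.

Let $U_D$ consist of the functions in $\LL(G+D)$ that vanish on the information set. Let $\lambda_x\in\LL(G)$ have the values $(\theta(x),\Gamma\varphi(x))$ there, and let $f_x=\lambda_x+\psi_{\Phi(x_0)}$. The codeword of $x$ is
\[\bigl(x,\ \varphi(x),\ \mbox{the last $r$ values of }f_x\bigr),\]
written in bits. The length is $N=k+K+\tau r$, so the rate is at least $R$ for large $\tau$.

For $x\ne x'$, the word of $f_x+f_{x'}$ has weight at least $g$. Each bit in which the codewords differ accounts for at most two of its non-zero symbols. So $d\ge g/2$, and $d/N$ is bounded away from zero. Every term of (\ref{pue}) is increasing for $p\le p_0=g/(2N)$. We therefore assume $p_0\le p\le 1/2$. Then any function $F$ of the error pattern satisfies
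\begin{equation}\label{der}
\Bigl|\frac d{dp}\EE F\Bigr|\le\frac Np\,\EE|F|\le N^2\,\EE|F|.
\end{equation}
We also use Chernoff's bound: if $j\ge6pN$, then at least $j$ bits are in error with probability at most $2^{-j}$.

\emph{A formula for $\Pue$.} From now on we identify a function with its word. Let $(\Delta,e',e'')$ be the error pattern, split as the codeword is. Put
\[E=\bigl(\theta(x+\Delta)+\theta(x),\ \Gamma e',\ e''\bigr),\qquad \xi=\Phi(x_0),\qquad\xi'=\Phi(x_0+H(\Delta,0)).\]
An undetected error occurs if and only if
\[\Delta\ne0,\qquad\varphi(x+\Delta)+\varphi(x)=e',\qquad E+\psi_\xi+\psi_{\xi'}\in V.\]
For a fixed error pattern with $\Delta\ne0$, the second event has probability $2^{-K}$ and is independent of the third. To see this, use the variables $x_j,\tilde y_j$.
\begin{itemize}
\item If $\Delta$ changes some $\tilde y_j$, take the least such $j$ and vary only $x_j$.
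\item Otherwise $\xi=\xi'$. Take the largest $j$ such that $\Delta$ changes $x_j$, and vary only $\tilde y_j$.
\end{itemize}
In both cases $\varphi(x+\Delta)+\varphi(x)$ runs through $GF(2^K)$. The vector $E+\psi_\xi+\psi_{\xi'}$ stays fixed, because the partners of the varied symbols are not in error. Hence
\[P(p):=2^Kq^r\Pue(C,p)=q^r\Pr(\Delta\ne0,\ E+\psi_\xi+\psi_{\xi'}\in V).\]

Let $P_*(p)$ be the same expression with $\xi,\xi'$ uniform and independent of each other and of everything else. For a fixed error pattern, $E$ depends only on the paired symbols, and these are independent of $x_0$. So Lemma \ref{hash} applies unless $H(\Delta,0)=0$. For $\Delta\ne0$, this exception requires more than $a-g$ errors. Put
\[p_1=4\tau g/\nu,\qquad p_2=4\tau\sigma/\nu.\]
Since $p_2N=O(\tau^2\sigma)$ and $a\ge\tau^3\sigma/2$, inequality (\ref{der}) gives
\begin{equation}\label{close}
|P'(p)-P_*'(p)|\le N^2q^r(\eta+2^{g-a})\le2^{-a/2}\quad\mbox{for }p_0\le p\le p_2.
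\end{equation}

\emph{The case $p\ge p_1$.} Let $w=1-2p$, and let $\chi=(-1)^{\rm Tr}$ on $GF(q)$. Then
\[P(p)=\sum_{u\in V^\perp}\EE\Bigl((1-[\Delta=0])\,\chi\bigl(u\cdot(E+\psi_\xi+\psi_{\xi'})\bigr)\Bigr).\]
Averaging over $e'$ and $e''$ gives a factor $w^{j(u)}$. For $u\ne0$, (\ref{dual}) and the choice of $\Gamma$ give
\[j(u)\ge K/2-\nu/10-\tau^4a.\]
For a real function $f$ of the message, with Walsh coefficients $\hat f(\alpha)$, let
\[{\rm St}(f)=\EE f(x)f(x+\Delta)=\sum_\alpha\hat f(\alpha)^2w^{{\rm wt}(\alpha)}.\]
Padding vectors with zeros where needed, we get
\begin{equation}\label{four}
P(p)=1-(1-p)^k-\sum_{u\ne0}(1-p)^kw^{j(u)}+\sum_{u\ne0}w^{j(u)}\,{\rm St}\bigl(\chi(u\cdot\theta(x))\,\chi(u\cdot\psi_{\Phi(x_0)})\bigr).
\end{equation}

For $u\ne0$ and $u'\in V_1^\perp$, let $f_{u,u'}(x)=\chi(u\cdot\theta(x)+u'\cdot x)$. Then ${\rm St}(f_{u,u'})$ is a product, over the pairs and the unpaired symbols, of factors in $[0,1]$. A pair whose product has a non-zero coefficient in $u$ gives the factor $(1-p)^{2\tau}$, since any error in the pair changes the product by a uniform amount. A symbol of $x_1$ with a non-zero coefficient in $u+u'$ gives at most $w$. By (\ref{dual}) and $w\le(1-p)^2$,
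\begin{equation}\label{stab}
w^{j(u)}\,{\rm St}(f_{u,u'})\le(1-p)^{k-K-5\tau a}\,w^{K/2+0.9\nu-(\tau^4+2)a}\le(1-p)^kw^{\nu/2+1}.
\end{equation}
The last step uses $\tau^4a=O(\tau^{10}\nu/\sqrt q)$.

Expand $\chi(u\cdot\psi_{\Phi(x_0)})$ in characters of $x_0$. This writes the function in (\ref{four}) as a combination of the $f_{u,u'}$, with squared coefficients summing to $1$. By (\ref{dual}), different $u'$ give different characters of $x_1$, so the $f_{u,u'}$ have disjoint Walsh supports. Hence each term of the last sum in (\ref{four}) also obeys the bound (\ref{stab}).

Such a term is a polynomial in $w$ of degree at most $N$ with non-negative coefficients. Its derivative in $p$ is therefore at least $-2N(1-p)^kw^{\nu/2}\ge-2N(1-p)^ke^{-p\nu}$. The subtracted sum in (\ref{four}) is non-increasing. Thus
\[P'(p)\ge(1-p)^k\bigl(1-2Nq^re^{-p\nu}\bigr),\]
which is positive for $p\ge p_2$.

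For $P_*$, formula (\ref{four}) holds with the factor $\chi(u\cdot\psi_{\Phi(x_0)})$ removed and with the terms of both sums weighted by $(\EE\,\chi(u\cdot\psi_\xi))^2$. By Lemma \ref{class}a), the weights sum to at most
\begin{equation}\label{mass}
q^r\Pr(\psi_\xi+\psi_{\xi'}\in V)=q^n\Pr(Z=0)=q^{2g-1}\EE\,q^{i\ell}\le q^{4g}.
\end{equation}
For $p_1\le p\le p_2$ it follows that
\[P_*'(p)\ge(1-p)^k\bigl(1-2Nq^{4g}e^{-p\nu}\bigr)\ge e^{-O(\tau^2\sigma)}.\]
So $P'(p)>0$ there, by (\ref{close}).

\emph{The case $p_0\le p\le p_1$.} By (\ref{close}), it suffices to show that $P_*'(p)\ge e^{-O(\tau^2g)}$. We have
\[P_*(p)=\EE\bigl([\Delta\ne0]\,\rho(E)\bigr),\qquad\mbox{where }\rho(v)=q^n\Pr(Z=v).\]
Since $Z$ is a mixture of uniform distributions on subspaces, (\ref{mass}) gives $\rho(v)\le\rho(0)\le q^{4g}$.

Let $v$ have support $S$ of size $t$, where $1\le t\le\sigma/10$, and let $T$ be the other positions. Fix a function $f$ with the values of $v$ on $S$. Then $v$ is a word of $\LL(G')$ if and only if the class of $(f)+G'-T$ modulo $S$ contains an effective divisor. This class has degree $j=t-g-i\ell$.

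Different effective divisors of degree $j<t$ avoiding $S$ lie in different classes, since a non-constant function of degree less than $t$ cannot equal $1$ on $S$. So exactly $A_{j,t}$ of the $h(q-1)^{t-1}$ classes contain one. Also $q^n/|\LL(G')|=q^{g-1+t-j}$. With $Q=q/(q-1)$, Lemma \ref{class}b) now gives
\[\rho(v)=(1\pm q^{-\sigma/8})\,\rho_t,\qquad\rho_t=\kappa Q^t\,\EE\bigl(q^{-j}A_{j,t}\bigr),\]
where the expectation is over $i$. Note that $\rho_t=0$ for $t<g$.

Let $\alpha_t=\rho_t-\rho_{t-1}$ and $F_t(p)=\Pr(\Delta\ne0,\ {\rm wt}(E)\ge t)$. A weight ${\rm wt}(E)>\sigma/10$ requires more than $\sigma/20$ errors, whereas $pN=O(\tau^2g)$. So (\ref{der}) gives
\begin{equation}\label{err}
\Bigl|P_*'(p)-\sum_{g\le t\le\sigma/10}\alpha_tF_t'(p)\Bigr|\le3N^2q^{4g}\bigl(q^{-\sigma/8}+2^{-\sigma/20}\bigr)\le2^{-\sigma/30}.
\end{equation}

We first estimate $\alpha_t$. Since $A_{j,t}-(q-1)A_{j-1,t-1}=B_{j,t-1}$, we have $\alpha_t=\kappa Q^t\,\EE(q^{-j}B_{j,t-1})$. By Lemma \ref{zeta}, a value of $i$ contributes negatively only if $j>g/68$, and then $t-g>t/69$. By Lemmas \ref{zeta} and \ref{class}a), its contribution is at most $\kappa 2^t5^gq^{-(t-g)/2}$ in absolute value. Hence
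\begin{equation}\label{alpha}
\alpha_g\ge\kappa/2,\qquad\alpha_t\ge-N\kappa\,(10q^{-1/138})^t\quad\mbox{for }t>g.
\end{equation}

Next we estimate $F_t'$. The weight of $E$ is a sum of independent contributions from the unpaired message symbols, the pairs, the blocks of $e'$ and the symbols of $e''$. Each contribution is stochastically increasing in $p$. For a pair, this holds because the product changes with the same probability $1-1/q$ under every non-zero error. For a block of $e'$, it holds because the probability that $\Gamma$ maps the block to zero is an average of powers of $w$.

Give each of these groups its own error probability. Then all partial derivatives of $F_t$ are non-negative, and so $F_t'\ge0$. For $t=g$, keep only the partial derivative belonging to one symbol of $x_1$. This symbol decides the event whenever the rest of $\Delta$ is zero and $\Gamma e'$ has weight at least $g$. Each symbol of $\Gamma e'$ is non-zero with probability at least $p_0$. Therefore
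\begin{equation}\label{low}
F_g'(p)\ge(1-p)^k\binom{\nu_3}gp_0^g(1-p_0)^{\nu_3}\ge(1-p)^k\tau^{-5g},
\end{equation}
since $\nu_3p_0/g=\Theta(\tau^{-4})$.

On the other hand, $1-F_t$ is at most the probability that $\Delta$ has fewer than $t$ non-zero symbols. Let $\mu=2L\nu((1-p)^{-\tau}-1)=O(\tau^2g)$. For $t\ge g$, (\ref{der}) gives
\begin{equation}\label{up}
F_t'(p)\le N^2(1-p)^k\sum_{l<t}\frac{\mu^l}{l!}\le N^2(1-p)^k\tau^{2t}e^{\mu/\tau^2}\le N^2(1-p)^k\tau^{3t}.
\end{equation}

Combining (\ref{alpha}), (\ref{low}) and (\ref{up}), and recalling that $q=2^\tau$, we get
\[\sum_t\alpha_tF_t'(p)\ge\kappa(1-p)^k\Bigl(\frac{\tau^{-5g}}2-N^3\sum_{t>g}(10\tau^3q^{-1/138})^t\Bigr)\ge e^{-O(\tau^2g)}.\]
Since $\sigma\ge\tau^3g$, this dominates the error in (\ref{err}). Hence $P_*'(p)\ge e^{-O(\tau^2g)}$, as required.\slutt

Remark 3. Both theorems are asymptotic. The alphabet in Theorem \ref{t1} and the exponents of the running times are very large, and $\delta$ in Theorem \ref{t2} is very small. The proof of Theorem \ref{t2} gives rates close to $2/3,\,4/5,\,6/7,\dots$; it does not give binary codes of low rate. Both theorems concern the average (\ref{pue}) over the codewords, not the worst transmitted codeword.

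\begin{thebibliography}{99}
\bibitem{gk} I. Gancheva and T. Kl{\o}ve, ``Codes for error detection, good or not good,'' arXiv:cs/0508035, 2005.
\bibitem{sub} ``Constructing binary linear codes beyond the Gilbert--Varshamov bound in subexponential time,'' arXiv:2612.33935, 2026.
\bibitem{ddn} R. Dodunekova, S. Dodunekov and E. Nikolova, ``A survey on proper codes,'' \emph{Discrete Appl. Math.}, vol. 156, pp. 1499--1509, 2008.
\bibitem{book} T. Kl{\o}ve, \emph{Codes for Error Detection}. World Scientific, 2007.
\bibitem{bbck} M. Baldi, M. Bianchi, F. Chiaraluce and T. Kl{\o}ve, ``A class of punctured simplex codes which are proper for error detection,'' arXiv:1111.5484, 2011.
\bibitem{kn} M. G. Karpovsky and P. Nagvajara, ``Optimal codes for minimax criterion on error detection,'' \emph{IEEE Trans. Inform. Theory}, vol. 35, 1989.
\bibitem{ro} M. Rosen, \emph{Number Theory in Function Fields}. Springer, 2002.
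\bibitem{st} H. Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.
\bibitem{gs} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, pp. 248--273, 1996.
\bibitem{sh} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol. 54, pp. 435--447, 1990.
\bibitem{he} F. Hess, ``Computing Riemann--Roch spaces in algebraic function fields and related topics,'' \emph{J. Symbolic Comput.}, vol. 33, pp. 425--445, 2002.
\bibitem{el} N. D. Elkies, ``Excellent nonlinear codes from modular curves,'' arXiv:math/0104115, 2001.
\bibitem{sx} H. Stichtenoth and C. Xing, ``Excellent nonlinear codes from algebraic function fields,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{vl} S. G. Vl\u{a}du\c{t}, ``An exhaustion bound for algebraic-geometric `modular' codes,'' \emph{Probl. Inform. Transm.}, vol. 23, 1987.
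\bibitem{du} I. M. Duursma, ``Weight distributions of geometric Goppa codes,'' \emph{Trans. Amer. Math. Soc.}, vol. 351, pp. 3609--3639, 1999.
\bibitem{gsm} V. Guruswami and A. Smith, ``Optimal rate code constructions for computationally simple channels,'' \emph{J. ACM}, vol. 63, 2016.
\bibitem{ny} K. Nyberg, ``Perfect nonlinear S-boxes,'' in \emph{Proc. EUROCRYPT}, 1991, pp. 378--386.
\end{thebibliography}

\end{document}
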